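# Does Dependence Enlarge the Optimal Bandwidth in Kernel Regression?

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask whether dependence can make the risk-minimizing bandwidth of a kernel estimator asymptotically smaller than for *iid* data with the same marginal law. The data are stationary with no ties in the design, and the squared bias is of order $h^4$. No joint densities are assumed. For the numerator and denominator of the Nadaraya–Watson estimator, with a kernel whose Fourier modulus decreases along rays, the answer is no under absolute regularity at any rate. It is also no under $\alpha$-mixing with $\sum\alpha(k)/k<\infty$, a condition that is sharp for the numerator. For the ratio itself, with the Gaussian kernel and the denominator-weighted risk, the answer is no if $\alpha(k)=O(k^{-p})$ with $p>(d+2)/(d+4)$. Below this threshold the optimal bandwidth can be smaller by a power of $n$, and we find the extreme exponent.

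*Keywords.* Kernel regression, optimal bandwidth, strong mixing, absolute regularity.

*AMS subject classifications.* Primary 62G08; Secondary 62G20, 60G10.

## 1. Introduction

Let $Z_i=(X_i,Y_i)$, $i\in\mathbb Z$, be a strictly stationary sequence in $\mathbb R^d\times\mathbb R$. Write $f$ for the density of $X_0$, $r(x)=\mathbb E(Y_0|X_0=x)$ and $e_i=Y_i-r(X_i)$. With $K_h=h^{-d}K(\cdot/h)$, the Nadaraya–Watson estimator is $r_n=R_n/f_n$, where

$$R_n(x)=\frac1n\sum_{i=1}^nY_iK_h(x-X_i),\qquad f_n(x)=\frac1n\sum_{i=1}^nK_h(x-X_i).$$

Kim and Kim (2002) bounded its error when $\alpha(k)\le Ck^{-p}$, without conditions on joint densities. The bandwidth minimizing their bound grows as $p$ decreases, and they suggested that dependence calls for more smoothing. Johannes and Subba Rao (2007) find the same behavior in their bounds, as do Kim, MacEachern and Jung (2016) in a criterion for Markov chain samples.

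An upper bound, however, does not locate the minimizer of the risk. We ask whether the suggestion holds for the risk itself and for *every* process in a mixing class. We consider

$$M_n^R(h)=\mathbb E\int(R_n-rf)^2,\qquad M_n^r(h)=\mathbb E\int(r_n-r)^2f_n^2w^2, \tag{1.1}$$

where $w$ is a weight. The first risk covers $f_n$ on taking $Y_i\equiv1$. In the second, the factor $f_n^2$ is the customary device for removing the random denominator (cf. Härdle and Marron, 1985).

Risk expansions are known under fast mixing with joint densities (Härdle and Vieu, 1992). They are also known in Gaussian or linear long-memory models, where very strong memory can change the order of the optimal bandwidth (Hall, Lahiri and Truong, 1995; Claeskens and Hall, 2002; Kulik and Lorek, 2011). For general nonsummable mixing, the results known to us are upper bounds (e.g., Dedecker and Merlevède, 2016; Lovas and Tukora, 2026). There the variance can exceed its *iid* value by a power of $n$, and no common expansion exists. We therefore bound from below the *difference* between the variances at two bandwidths.

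Section 2 states and discusses the results, and Section 3 proves them.

## 2. Theoretical Results

Consider $\sigma(Z_i:i\le0)$ and $\sigma(Z_i:i\ge k)$. Let $\alpha(k)$ be the supremum of $|P(A\cap B)-P(A)P(B)|$ over events in these two fields. Let $\beta(k)$ be the total variation distance between the joint law and the product of the marginal laws, and let $\rho(k)$ be the maximal correlation. The sequence is absolutely regular if $\beta(k)\to0$. This includes all stationary aperiodic Harris chains and their functions (Bradley, 2005).

Each risk in (1.1) is an integrated squared bias, which depends only on the law of $Z_0$, plus an integrated variance $W_n(h)$. Put $V=\|K\|_2^2\,\mathbb EY_0^2$ for $M_n^R$, and $V=\|K\|_2^2\,\mathbb E\{e_0^2w(X_0)^2\}$ for $M_n^r$. We use the following assumptions.

(A1) $K$ is a bounded density with finite second moment, and $s\mapsto|\hat K(st)|$ is nonincreasing on $(0,\infty)$ for each $t\in\mathbb R^d$.

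(A2) $f$ is bounded, and $P(X_0=X_k)=0$ for every $k\ge1$.

(A3) $\mathbb E|Y_0|^q<\infty$ for all $q>0$.

(A4) $r$ and $w$ are $C^2$ with bounded first and second derivatives, and $w$ is bounded.

(A5) For the risk considered, $V>0$, and the integrated squared bias is $(B+o(1))h^4$ as $h\to0$, with $B>0$.

The Gaussian kernel satisfies (A1). The asymptotically optimal bandwidth for *iid* data is

$$h_n^0=\{dV/(4Bn)\}^{1/(d+4)}.$$

Let $h_n$ be any minimizer over $(0,1]$ of the risk under dependence. The property in question is

$$\liminf_{n\to\infty}h_n/h_n^0\ge1. \tag{2.1}$$

**Theorem 2.1.** *Assume (A1)–(A3) and (A5), and suppose that*

$$\beta(k)\to0\qquad\text{or}\qquad\sum_k\alpha(k)/k<\infty. \tag{2.2}$$

*(a) Then (2.1) holds for $M_n^R$.*

*(b) It also holds for $M_n^r$ with $w\equiv1$, provided that (A4) holds, the $X_i$ are iid, and $\mathbb E(e_i\,|\,X_j,\,j\in\mathbb Z)=0$.*

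For $r_n$ with a dependent design, the answer involves a polynomial threshold. Set

$$p^*=\frac{d+2}{d+4},\qquad \gamma_p=\begin{cases}(1-p)/2,&d=1,\\[2pt] \dfrac1d\Big(1-\dfrac{4p}{d+2}\Big),&d\ge2.\end{cases}$$

Note that $\gamma_{p^*}=1/(d+4)$.

**Theorem 2.2.** *Let $K$ be Gaussian and consider $M_n^r$. Assume (A2)–(A5) and $\alpha(k)\le Ck^{-p}$ with $p>0$.*

*(a) If $p>p^*$, then (2.1) holds.*

*(b) If $p\le p^*$, then $n^\gamma h_n\to\infty$ for every $\gamma>\gamma_p$.*

Neither $p^*$ nor $\gamma_p$ can be improved.

**Theorem 2.3.** *Let $K$ be Gaussian, $w\equiv1$, $0<p<p^*$ and $1/(d+4)<\gamma<\gamma_p$. There is a stationary sequence satisfying (A2)–(A5), with $\beta(k)\le Ck^{-p}$, for which the minimizer of $M_n^r$ satisfies $h_n\asymp n^{-\gamma}$. In this sequence $X_i$ is standard normal, $r$ is linear, and the errors are iid normal and independent of the design.*

The series condition in (2.2) is also exact.

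**Theorem 2.4.** *Let $K$ be Gaussian, and let $a(k)\downarrow0$ with $\sum a(k)/k=\infty$. There is a stationary sequence satisfying (A2), (A3) and (A5), with $\alpha(k)\le\rho(k)\le a(k)$, for which (2.1) fails for $M_n^R$.*

**Remark 2.1.** Under (2.2), dependence thus cannot shrink the optimal bandwidth of $R_n$ or $f_n$, yet it can shrink that of their ratio. For $d=1$ the threshold is $p=3/5$. The cause is the design bias of $r_n$ (Fan, 1992): a design that lingers in a small region makes $f_n$ steep, and a smaller bandwidth is needed to contain the resulting error.

**Remark 2.2.** The smaller bandwidth in Theorem 2.3 brings no gain in accuracy. For the Gaussian kernel, assume (A2)–(A4) and (2.2), and let $h\le n^{-\theta}$ for some $\theta>0$. The proof of Theorem 2.2 also gives

$$nh^d\int(r_n-r)^2f_n^2w^2\ge V-o_p(1). \tag{2.3}$$

**Remark 2.3.** All comparisons keep the law of $(X_0,Y_0)$ fixed. In the simulation of Kim and Kim (2002), raising the autoregressive parameter to $0.95$ also raises the error variance. This alone multiplies $h_n^0$ by $1.59$, and the observed factor is $1.51$. Their Remark 2.2 on autoregression likewise compares different laws of $(X_i,X_{i+1})$. Theorems 2.1(a) and 2.2 allow $Y_i=X_{i+1}$.

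Our bandwidth results concern the mean risks (1.1), and the effect in Theorem 2.3 comes from rare samples. We make no claim about the random minimizer of the realized loss, or about the risk without the factor $f_n^2$.

## 3. Proofs

Our main tool is Lemma 3.2, a lower bound for Hilbert-valued sums. Its first case uses a doubling argument in the tradition of Ibragimov (1975); see Bradley (1994) on the spreading of real mixing sums. The preliminary Lemma 3.1 is similar in spirit to the conditioning argument of Raghavendra and Tan (2012).

Hilbert spaces are real and separable. For a finite-dimensional subspace $L$, $P_L$ is the projection onto $L$ and $|x|_L=\|x-P_Lx\|$.

**Lemma 3.1.** *Let $A,A'$ be independent random elements of a Hilbert space, and let $\ell\ge1$ be an integer. For each $L$ there is a nonrandom $L'$ with $\dim L'\le\dim L+2\ell$ such that*

$$P\big\{|A|_{L'}^2+|A'|_{L'}^2>(1+4\ell^{-1/4})|A+A'|_L^2\big\}\le2\ell^{-1/2}.$$

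**Proof.** By projecting onto $L^\perp$ we may take $L=\{0\}$. For independent copies $A_1',\dots,A_\ell'$ of $A'$, exchangeability gives

$$P(\|A+A'\|<\min_i\|A+A_i'\|)\le1/(\ell+1).$$

Fix values of the copies for which this bound persists, and let $L_1$ be their span. Outside the exceptional event, $|A|_{L_1}\le\|A+A'\|$, and hence $|A'|_{L_1}\le2\|A+A'\|$.

Let $u,u'$ be the normalized projections of $A,A'$ onto $L_1^\perp$, taken to be zero when the projection vanishes. The operator $\mathbb E\,u\otimes u$ has trace at most one. Obtain $L'$ by adjoining its $\ell$ leading eigenvectors to $L_1$, and put $Q=I-P_{L'}$. By independence, $\mathbb E\langle u,Qu'\rangle^2\le1/\ell$. So $|\langle u,Qu'\rangle|\le\ell^{-1/4}$ except with probability $\ell^{-1/2}$. The result follows from

$$|A|_{L'}^2+|A'|_{L'}^2=|A+A'|_{L'}^2-2|A|_{L_1}|A'|_{L_1}\langle u,Qu'\rangle.\qquad\square$$

**Lemma 3.2.** *Assume (2.2). For each $n$ let $\xi_i=F_n(Z_i)$ take values in a Hilbert space $H_n$, and put $S_n=\xi_1+\dots+\xi_n$. Suppose that*

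*(i) $\|\xi_0\|^2\to v(Z_0)$ in $L^1$;*

*(ii) $\mathbb E|\langle\xi_0,\xi_k\rangle|\to0$ for each $k\ge1$;*

*(iii) $\mathbb E\langle\xi_0,y\rangle^2\le Cn^{-\kappa}\|y\|^2$ for all $y\in H_n$, where $\kappa>0$.*

*Then, for all nonrandom $c_n\in H_n$ and all $\epsilon>0$,*

$$P\{\|S_n-c_n\|^2\le(\mathbb Ev-\epsilon)n\}\to0. \tag{3.1}$$

*In particular, $\liminf n^{-1}\mathbb E\|S_n-\mathbb ES_n\|^2\ge\mathbb Ev$. The same holds along subsequences.*

**Proof.** Put $\ell=\lceil n^{\kappa/2}\rceil$ and $S(s,t]=\sum_{s<i\le t}\xi_i$. By (iii),

$$\mathbb E\|P_LS(s,t]\|^2\le C(t-s)^2n^{-\kappa}\dim L. \tag{3.2}$$

*Case 1: $\sum\alpha(k)/k<\infty$.* Fix $\lambda>0$ and let $J=\lfloor\log_2n\rfloor$. Define

$$q_j=\sup\big\{\mathbb E\exp(-\lambda|S_m|_L^2/m):\ 2^j\le m\le2^{j+1},\ \dim L\le1+2\ell(J-j)\big\}.$$

For such $m$ and $L$, put $m'=\lfloor m/2\rfloor$, $g=\lceil2^{j/4}\rceil$, $A=S(0,m']$ and $A'=S(m'+g,m+g]$. We make three replacements.

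First, $\mathbb E\|S_m-A-A'\|\le Cg$, and $x\mapsto\exp(-\lambda|x|_L^2/m)$ is Lipschitz with constant $(\lambda/m)^{1/2}$. So replacing $S_m$ by $A+A'$ costs at most $C\lambda^{1/2}2^{-j/4}$.

Second, in finite dimensions this function is a probability mixture of functions $\cos\langle y,x\rangle$. By the addition formula and the covariance inequality for bounded variables, making $A$ and $A'$ independent costs at most $8\alpha(g)$. The general case follows by finite-dimensional approximation.

Third, apply Lemma 3.1 and the inequality $e^{-x}\le e^{-(1+\delta)x}+\delta$. Up to $6\ell^{-1/4}$, the expectation is then at most

$$\mathbb Ee^{-\lambda|A|_{L'}^2/m}\;\mathbb Ee^{-\lambda|A'|_{L'}^2/m}\le q_{j-1}^{m'/m}q_{j-1}^{1-m'/m}=q_{j-1},$$

by Jensen's inequality. Consequently, for fixed $j_0$,

$$q_J\le q_{j_0}+\sum_{j>j_0}\{8\alpha(\lceil2^{j/4}\rceil)+C\lambda^{1/2}2^{-j/4}\}+6J\ell^{-1/4}.$$

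The series converges and the last term tends to zero. For fixed $m$, (i), (ii) and (3.2) give $|S_m|_L^2\to\sum_{i=1}^mv(Z_i)$ in $L^1$, uniformly over the subspaces involved. Let $n\to\infty$ and then $j_0\to\infty$. The ergodic theorem gives $\limsup q_J\le e^{-\lambda\mathbb Ev}$. Take $L$ to be the span of $c_n$. By Markov's inequality, the upper limit of the probability in (3.1) is at most $e^{-\lambda\epsilon}$, and $\lambda$ is arbitrary.

*Case 2: $\beta(k)\to0$.* The errors can no longer be summed over scales, so we choose the splitting points after seeing the data. Let $J=\lfloor\log_{3/2}n\rfloor$, and fix $\tau\in(0,1)$ so small that $(1-\tau)^{-J}\le n^{\kappa/8}$ for all $n$.

Given $\eta>0$, choose $g$ with $\beta(g)\le\eta$. Let $\mu$ be the law of $((Z_i)_{i\le0},(Z_i)_{i>g})$ and $\nu$ the product of its marginals. Take a set $E$ such that $\mu\le2\nu$ on $E$ and $\mu\ge2\nu$ off $E$. Then $\mu(E^c)\le\mu(E^c)/2+\eta$, so $\mu(E^c)\le2\eta$. Call $u\in\mathbb Z$ a *cut* if the sequence shifted by $u$ lies in $E$ and

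$$\|S(u,u+g]\|\le G:=g\sup_n\mathbb E\|\xi_0\|/\eta.$$

Each $u$ is a cut with probability at least $1-3\eta$.

Fix $m\ge12g$. An integer interval $I=(s,t]$ with $|I|\ge m$ may be split into $(s,u]$ and $(u,t]$ at any point of

$$T(I)=\{u:\min(u-s,t-u)\ge|I|/3\}.$$

This set has at least $|I|/4$ points. A *node* $c$ is a chain of intervals obtained by successive splits from $(0,n]$, and $I_c$ is its last interval. Its depth is at most $J$. Let $\omega(c)$ be the product of $1/\#T(I)$ over the earlier intervals of the chain. Summing at each depth gives

$$\sum_c\omega(c)|I_c|\le(J+1)n. \tag{3.3}$$

Assign nonrandom subspaces $L_c$ recursively, beginning with the span of $c_n$. When $I_c=(s,t]$ is split at $u$, both children receive the space $L'$ of Lemma 3.1, applied to $L_c$ and independent copies of $A=S(s,u]$ and $A'=S(u+g,t]$. Thus $\dim L_c\le1+2\ell J$. Say that $u$ *fails* for $c$ if it is a cut and

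$$|A|_{L'}^2+|A'|_{L'}^2>\zeta^2|A+A'|_{L_c}^2,\qquad\zeta^2=1+4\ell^{-1/4}.$$

Since $\mu\le2\nu$ on $E$, this has probability at most $4\ell^{-1/2}$.

Given the data, grow a random tree from $(0,n]$. A node is *short* if $|I_c|<m$. It is *blocked* if it is not short and more than a fraction $\tau$ of $T(I_c)$ are not cuts. Stop at short and blocked nodes. Otherwise draw $u$ uniformly among the cuts in $T(I_c)$, stop if it fails, and split if it does not.

The terminal intervals partition $(0,n]$. Given the data, $c$ is reached with probability at most $n^{\kappa/8}\omega(c)$. It is reached with a specified $u$ drawn with probability at most $n^{\kappa/8}\omega(c)/\#T(I_c)$. By (3.3), the nodes stopped by failure have expected total length at most $4n^{\kappa/8}(J+1)n\ell^{-1/2}=o(n)$. A blocked interval contains at least $\tau|I_c|/4$ points that are not cuts. So the total blocked length $b_n$ satisfies $\mathbb Eb_n\le12\eta n/\tau$.

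Put $D(c)=|S(I_c)|_{L_c}$. If $c$ is split into $c'$ and $c''$, then

$$\{D(c')^2+D(c'')^2\}^{1/2}\le\zeta\{D(c)+2G\}.$$

Perform the splits in rounds $i=J,\dots,0$, where round $i$ treats the lengths in $[m(3/2)^i,m(3/2)^{i+1})$. It involves at most $(2/3)^in/m$ nodes, and their children do not belong to this or an earlier round. Minkowski's inequality in each round gives

$$\Big\{\sum_{c\text{ short}}D(c)^2\Big\}^{1/2}\le\zeta^{J+1}\big\{\|S_n-c_n\|+11G(n/m)^{1/2}\big\}, \tag{3.4}$$

where $\zeta^{J+1}\to1$.

Now expand the squares on the left. The cross terms total $o_p(n)$ by (ii). By (3.2) and (3.3), the terms $\|P_{L_c}S(I_c)\|^2$ have expected total at most

$$Cn^{\kappa/8}(J+1)\,nm\,(1+2\ell J)\,n^{-\kappa}=o(n).$$

Hence (i) and the ergodic theorem give, for every $R>0$,

$$\sum_{c\text{ short}}D(c)^2\ge n\,\mathbb E\min(v,R)-Rb_n-o_p(n).$$

Choose $R$ large, then $\eta$ small, then $m$ large. With (3.4) this proves (3.1). $\square$

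In the applications we verify, for $z=(x,y)$, $z'=(x',y')$ and $h\le Cn^{-\theta}$, that

$$|\langle F_n(z),F_n(z')\rangle|\le\Omega(z)\Omega(z')\min\{1,h/\|x-x'\|\},\qquad\mathbb E\,\Omega(Z_0)^4<\infty. \tag{3.5}$$

This gives (ii) by (A2) and dominated convergence. It also gives (iii). Indeed, for independent $Z,Z'$ we have $\mathbb E\min\{1,h/\|X-X'\|\}\le Ch^{1/2}$, because $f$ is bounded. By the Cauchy–Schwarz inequality, the squared Hilbert–Schmidt norm of $\mathbb E\,\xi_0\otimes\xi_0$ is $\mathbb E\langle F_n(Z),F_n(Z')\rangle^2\le Ch^{1/4}$.

**Proof of Theorem 2.1.** (a) Suppose that, along a subsequence, $h=h_n$ and $h'=h_n^0$ satisfy $h/h'\to s\in[0,1)$. By (A1), the measure

$$(2\pi)^{-d}h^d\{|\hat K(ht)|^2-|\hat K(h't)|^2\}\,dt$$

is nonnegative. Let $H_n$ be its complex $L^2$ space, regarded as a real Hilbert space, and let $F_n(x,y)=ye^{it\cdot x}$. Plancherel's theorem gives

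$$W_n(h)-W_n(h')=(n^2h^d)^{-1}\mathbb E\|S_n-\mathbb ES_n\|^2.$$

With $\bar K=K*K(-\cdot)$,

$$\langle F_n(z),F_n(z')\rangle=yy'\Big\{\bar K\Big(\frac{x-x'}h\Big)-\Big(\frac h{h'}\Big)^d\bar K\Big(\frac{x-x'}{h'}\Big)\Big\}.$$

Since $K$ is bounded with finite mean, $\bar K(u)\le C\min(1,1/\|u\|)$. So (3.5) holds, and (i) holds with $\mathbb Ev=V(1-s^d)$. By Lemma 3.2, (A5) and $Bnh'^{d+4}=dV/4$,

$$\liminf nh^d\{M_n^R(h)-M_n^R(h')\}\ge V\Big\{1-s^d-\frac d4s^d(1-s^4)\Big\}. \tag{3.6}$$

The right side is positive, because $s^{-d}+ds^4/4$ is strictly decreasing on $(0,1]$. This contradicts the minimality of $h_n$.

(b) Write

$$R_n-rf_n=\frac1n\sum_ie_iK_h(\cdot-X_i)+\frac1n\sum_i\{r(X_i)-r(\cdot)\}K_h(\cdot-X_i).$$

The first sum is centered given the design, so the two sums are uncorrelated. The second is an *iid* average with integrated variance $O(n^{-1}h^{2-d})$, which is negligible in (3.6). Apply the argument of (a) with $e_i$ in place of $Y_i$. $\square$

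**Proof of Theorem 2.2.** Let $h<h'\to0$ with $h\le Cn^{-\theta}$ and $h/h'\to s<1$. Put $\delta^2=h'^2-h^2$. For $z=(x_0,y)$ define

$$a(x)=w(x)\{y-r(x)\},\qquad U_h(z)=a(\cdot)K_h(\cdot-x_0)\in L^2(\mathbb R^d).$$

Then $w(R_n-rf_n)=n^{-1}\sum U_h(Z_i)$. By (A4), $a$ and its first two derivatives are bounded at $x$ by $\Omega(1+\|x-x_0\|)$, where $\Omega=C(1+|y-r(x_0)|)$.

Multiplying Gaussian densities gives, with $u=x-x_0$ and $N$ a standard normal vector,

$$(K_\delta*U_h)(x)=K_{h'}(u)\,\mathbb E\,a\Big(x_0+\frac{h^2}{h'^2}u+\frac{h\delta}{h'}N\Big).$$

Expand $a$ to first order at $x_0$ and use $uK_{h'}(u)=-h'^2\nabla K_{h'}(u)$. This yields

$$\Theta:=U_{h'}-K_\delta*U_h=-\delta^2\operatorname{div}\Phi+\Psi,\qquad\Phi=\nabla a(x_0)K_{h'}(\cdot-x_0),$$

where $|\Psi(x)|\le C\Omega(h'^2+\|u\|^2)(1+\|u\|)K_{h'}(u)$. Therefore

$$\|U_{h'}\|+\|\Phi\|+h'^{-1}\|\Theta\|+h'^{-2}\|\Psi\|\le C\Omega h'^{-d/2}. \tag{3.7}$$

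Let a bar denote the centered average over $Z_1,\dots,Z_n$. We use the inequality of Dehling and Philipp (1982): Hilbert-valued $\xi,\xi'$ whose $\sigma$-fields have mixing coefficient $\alpha$ satisfy

$$|\mathbb E\langle\xi,\xi'\rangle-\langle\mathbb E\xi,\mathbb E\xi'\rangle|\le C\alpha^{1-2/q}\|\xi\|_q\|\xi'\|_q,\qquad q>2.$$

Fix $p'<\min(p,1)$ and take $q$ large. By (A3), any function $F$ with $\|F\|\le\Omega$ then satisfies $\mathbb E\|\bar F\|^2\le Cn^{-p'}$.

Define the Hilbert norm $\mathcal N(U)^2=\|U\|^2-\|K_\delta*U\|^2$, whose Fourier weight is $1-e^{-\delta^2\|t\|^2}$. Put $A=K_\delta*\bar U_h=\bar U_{h'}-\bar\Theta$. Since $xe^{-x}\le1-e^{-x}$, we have $\delta^2\|\nabla A\|^2\le\mathcal N(\bar U_h)^2$. Integration by parts gives, for $0<\eta<1$,

$$\begin{aligned}\|\bar U_{h'}\|^2-\|A\|^2&=2\delta^2\langle\nabla A,\bar\Phi\rangle+2\langle\bar U_{h'}-\bar\Theta,\bar\Psi\rangle+\|\bar\Theta\|^2\\&\le\eta\,\mathcal N(\bar U_h)^2+\eta^{-1}\delta^2\|\bar\Phi\|^2+2(\|\bar U_{h'}\|+\|\bar\Theta\|)\|\bar\Psi\|+\|\bar\Theta\|^2.\end{aligned}$$

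Taking expectations and using (3.7), we obtain

$$W_n(h)-W_n(h')\ge(1-\eta)\,\mathbb E\,\mathcal N(\bar U_h)^2-C_\eta n^{-p'}h'^{2-d}.$$

Apply Lemma 3.2 to $F_n=h^{d/2}U_h$ in the completion of $L^2$ under $\mathcal N$. The bounds $|U_h|\le C\Omega K_{2h}(\cdot-x_0)$ and $|K_\delta*U_h|\le C\Omega K_{2h'}(\cdot-x_0)$ give (3.5). By (3.7) and dominated convergence, (i) holds with $v(z)=a(x_0)^2\|K\|_2^2(1-s^d)$. Hence

$$W_n(h)-W_n(h')\ge\frac{(1-\eta)V(1-s^d)-o(1)}{nh^d}-C_\eta n^{-p'}h'^{2-d}. \tag{3.8}$$

Using the $L^2$ norm in place of $\mathcal N$, with $c_n=0$, gives (2.3).

For (a), take $h'=h_n^0$ and $p'>p^*$. Then $n^{1-p'}h'^2\to0$, so the last term of (3.8) is negligible. Letting $\eta\to0$ gives (3.6) for $M_n^r$, and (2.1) follows as before.

For (b), suppose that $h=h_n\le Cn^{-\gamma}$ along a subsequence, with $\gamma>\gamma_p$. Take $h'=n^{-\gamma_p}$ if $d=1$ and $h'=n^{-p/(d+2)}$ if $d\ge2$. In both cases $h/h'\to0$ and

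$$h'^4+n^{-p'}h'^{2-d}\le Cn^{d\gamma_p-1+p-p'}.$$

This is $o(1/(nh^d))$ when $p'$ is close to $p$. So (3.8) gives $M_n^r(h)>M_n^r(h')$ for large $n$, a contradiction. $\square$

**Proof of Theorem 2.3.** Put $\mu=1/\gamma-2$, so that $\max(0,d-2)<\mu<d+2$. Let $T_s$, $s\in\mathbb Z$, be *iid* with $P(T_s=t)\propto t^{-2-p}$ for $t\ge1$. Call $[s,s+T_s)$ an *episode*. Each site $i$ uses the longest episode that covers it, with ties going to the earliest. If that episode starts at $s$, set

$$X_i=(1-\sigma_s^2)^{1/2}N_s+\sigma_sN_i',\qquad\sigma_s=T_s^{-p/\mu},\qquad Y_i=X_{i1}+e_i.$$

Here $X_{i1}$ is the first coordinate of $X_i$. All $N_s,N_i'\in\mathbb R^d$ and $e_i\in\mathbb R$ are standard normal and independent of each other and of the $T_s$.

An episode starting at or before $0$ reaches $k$ with probability at most $Ck^{-p}$. Outside this event, $(Z_i)_{i\ge k}$ agrees with a function of the variables having positive indices. Hence $\beta(k)\le Ck^{-p}$.

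Given the $T_s$, each $X_i$ is standard normal and $X_i-X_j\sim N(0,2\sigma_{ij}^2I)$. Here $\sigma_{ii}=0$, $\sigma_{ij}=\sigma_s$ if $i\ne j$ both use episode $s$, and $\sigma_{ij}=1$ otherwise. In particular there are no ties. Since $r$ is linear,

$$R_n-rf_n=n^{-1}\sum e_iK_h(\cdot-X_i)+h^2\partial_1f_n.$$

With $B=\|\partial_1K\|_2^2$, the squared bias is $Bh^4(1+h^2)^{-1-d/2}$, and Plancherel's theorem gives

$$M_n^r(h)=\frac{\|K\|_2^2}{nh^d}+\frac{Bh^4}{n^2}\sum_{i,j=1}^n\mathbb E(h^2+\sigma_{ij}^2)^{-1-d/2}.$$

A site uses an episode of length $t$ with probability at most $Ct^{-1-p}$. Because $\mu<d+2$,

$$\sum_tt^{-1-p}\min\{h^{-d-2},t^{p(d+2)/\mu}\}\le Ch^{\mu-d-2}.$$

Thus $M_n^r(h)\le C\{(nh^d)^{-1}+h^{\mu+2-d}\}$ on $(0,1]$. Evaluating at $n^{-\gamma}$ shows that

$$M_n^r(h_n)\le Cn^{d\gamma-1}. \tag{3.9}$$

For a lower bound, let $t=\lceil\max(2n,h^{-\mu/p})\rceil$. The expected number of episodes of length at least $t$ that meet $[1,n]$ is $O(t^{-p})=o(1)$. By independence, with probability at least $ct^{-p}$ there is exactly one, and it starts in $(-t/2,0]$. All $n$ sites then use it, and every $\sigma_{ij}\le h$. Hence, for large $n$ and all $h\le1$,

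$$M_n^r(h)\ge c\{(nh^d)^{-1}+h^4+h^{2-d}\min(n^{-p},h^\mu)\}.$$

Now $(nh^d)^{-1}+h^4+n^{-p}h^{2-d}\ge cn^{d\gamma_p-1}$ for all $h$. This follows from the first and third terms if $d=1$, and from the last two if $d\ge2$. Since $\gamma<\gamma_p$, (3.9) forces $h_n^\mu<n^{-p}$ for large $n$. Therefore $(nh_n^d)^{-1}+h_n^{\mu+2-d}\le Cn^{d\gamma-1}$, which gives $h_n\asymp n^{-\gamma}$. $\square$

**Proof of Theorem 2.4.** We may assume $a\le1$. Put $b=a/7$. Let $r$ be smooth and compactly supported in $(0,1)^d$, with $0<\int r^2<1$. Let $e_i$ be *iid* symmetric signs and $Y_i=r(X_i)+e_i$. Each $X_i$ will be uniform on $[0,1)^d$ and independent of the signs. This fixes $h_n^0$ and ensures (A3) and (A5).

*Construction.* We define $X_i$ through nested dyadic cubes $C_i^l$ of side $2^{-m_l}$, with $m_0=0$. Write $N_l=2^{dm_l}$. At stage $l$ choose integers in the following order:

- $u_l\ge\max(l,16N_{l-1}^2)$ with $b(u_l)\{1+\log(2N_{l-1})\}\le1/16$;
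- $v_l$ with $\sum_{k=u_l}^{v_l}b(k)/k\in[1/8,1/4]$;
- $n_l\ge2v_l$ with $2^{m_{l-1}}h_{n_l}^0\le1/l$;
- $m_l>m_{l-1}$ with $2^{m_l}h_{n_l}^0\ge l$.

Condition on $\mathcal G_{l-1}=\sigma(e_i,C_i^{l-1}:i\in\mathbb Z)$. For $s<t$, let $\nu(s,t)$ count the $i\in(s,t]$ with $C_i^{l-1}=C_s^{l-1}$. Define the symmetric array

$$\lambda(s,t)=\frac{b(t-s)}{\nu(s,t)}\quad\text{if }C_s^{l-1}=C_t^{l-1},\ e_s\ne e_t,\ u_l\le\nu(s,t)\le v_l,$$

and $\lambda(s,t)=0$ otherwise. Since $t-s\ge\nu(s,t)$, its row sums are at most $1/2$.

Independently, give each pair $\{s,t\}$ a Poisson number of shared tokens with mean $\lambda(s,t)$. Give each site $s$ a Poisson number of private tokens with mean $1-\sum_t\lambda(s,t)$. Each token carries an independent uniform label in $\{1,\dots,N_l/N_{l-1}\}$. A site holding exactly one token takes its label, and any other site takes a fresh uniform label. The label selects the subcube $C_i^l$ of $C_i^{l-1}$. The construction is stationary.

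Call two sites *twins* if each holds exactly one token and they share it. Let $q_l(k)$ be the probability that $0$ and $k$ are twins at stage $l$. Then $\sum_{k\ne0}q_l(k)\le1$ and $q_l(k)\ge e^{-2}\mathbb E\lambda(0,k)$. There are no ties, since $P(C_0^l=C_k^l)\le q_l(k)+N_{l-1}/N_l\to0$.

*Mixing.* Let $\rho_l$ be the maximal correlation coefficient of $(e_i,C_i^l)$, and fix $k$. Given $\mathcal G_{l-1}$, the tokens seen by the sites $s\le0$ form a Poisson process. It consists of tokens shared within the past, and of other tokens at rate $1-\sum_{t\le0}\lambda(s,t)\ge1/2$ at site $s$. Its law depends only on $(e_i,C_i^{l-1})_{i\le0}$. The corresponding statement holds for the sites $t\ge k$.

For finitely supported $\varphi$, consider the functional $e^{-\int\varphi}\prod(1+\varphi)$, with the product over the tokens of one of these processes and the integral against its intensity. Such functionals span a dense subspace of $L^2$, and their inner products are $\exp\langle\varphi,\varphi'\rangle$. This is the Fock representation (Last and Penrose, 2011). The mixed moment of a past and a future functional is $\exp\langle\varphi,T\varphi'\rangle$, where

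$$\langle\varphi,T\varphi'\rangle=\sum_{s\le0,\,t\ge k}\lambda(s,t)\operatorname*{avg}_{\text{labels}}\varphi(s,\cdot)\varphi'(t,\cdot).$$

The cross-covariance operator is therefore $\bigoplus_{j\ge1}T^{\otimes j}$.

Within a cube, the $i$th visit backward from $0$ and the $j$th visit forward from $k$ have $\lambda\le b(k)/(i+j-1)$. Hilbert's inequality and the lower bound $1/2$ on the rates give $\|T\|\le2\pi b(k)\le a(k)$. So the conditional maximal correlation is at most $a(k)$, and the independent fresh labels do not increase it.

Now split a covariance into the mean conditional covariance and the covariance of the conditional means, and split the variances likewise. The conditional means depend only on the past and the future of stage $l-1$, respectively. The Cauchy–Schwarz inequality gives $\rho_l(k)\le\max\{\rho_{l-1}(k),a(k)\}$. As $\rho_0=0$, letting $l\to\infty$ gives $\rho(k)\le a(k)$.

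*Covariances.* Let $\Pi_l$ denote averaging over the cubes of stage $l$, and put $\Delta_l=\Pi_l-\Pi_{l-1}$. Twins have opposite signs and equal labels, while other pairs have independent labels. By symmetry, the common cube of a pair of twins is uniform. Summing over stages gives, for $\varphi\in L^2$ and $k\ne0$,

$$\operatorname{Cov}\{\varphi(X_0),\varphi(X_k)\}=-\mathbb E\{e_0e_k\varphi(X_0)\varphi(X_k)\}=\sum_lq_l(k)\|\Delta_l\varphi\|^2. \tag{3.10}$$

Terms containing a single sign vanish, by symmetry under a global change of sign.

Put $N=N_{l-1}$ and let $2Nu_l\le k\le v_l$. Applying (3.10) to indicators of cubes shows that $P(C_0^{l-1}=C_k^{l-1},\,e_0\ne e_k)\ge1/(2N)$. It also shows that the number of visits to a given cube in $(0,k]$ has variance at most $2k/N$. By Chebyshev's inequality, all $N$ counts lie in $[k/(2N),2k/N]$ except with probability $8N^2/k\le1/(4N)$. Hence $\mathbb E\lambda(0,k)\ge b(k)/(8k)$. By the choice of $u_l$, $v_l$ and $n_l$, the numbers

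$$\Gamma_{l,n}=\sum_{0<|k|<n}(1-|k|/n)q_l(k)\in[0,1]$$

satisfy $\Gamma_{l,n_l}\ge e^{-2}/128$.

*The risk.* Regard $k_h:y\mapsto K_h(\cdot-y)$ as an $L^2(\mathbb R^d)$-valued function on the unit cube. By (3.10), $W_n(h)$ equals its *iid* value plus

$$\frac1n\sum_j\Gamma_{j,n}\{\|\Delta_j(rk_h)\|^2-\|\Delta_jk_h\|^2\}.$$

Let $n=n_l$ and $h\asymp h_n^0$. Then $\|\Pi_{l-1}k_h\|^2\le N_{l-1}=o(h^{-d})$. Also $\|k_h-\Pi_lk_h\|^2=o(h^{-d})$, because $2^{-m_l}=o(h)$. Both estimates hold, up to a constant, for $rk_h$. So only $j=l$ contributes, and

$$M_{n_l}^R(h)\sim\frac{V_l}{n_lh^d}+Bh^4,\qquad V_l=V-\Gamma_{l,n_l}\|K\|_2^2\Big(1-\int r^2\Big).$$

Here $c\le V_l/V\le1-c$ for some $c>0$. The squared bias is at least a constant times $h^4$ on $(0,1]$, so $h_{n_l}=O(h_{n_l}^0)$. It follows that $\limsup_lh_{n_l}/h_{n_l}^0\le(1-c)^{1/(d+4)}<1$. $\square$

## References

Bradley, R. C. (1994). "On the dissipation of partial sums from a stationary strongly mixing sequence", *Stochastic Processes and Their Applications*, **54**, 281–290.

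Bradley, R. C. (2005). "Basic properties of strong mixing conditions. A survey and some open questions", *Probability Surveys*, **2**, 107–144.

Claeskens, G. and Hall, P. (2002). "Effect of dependence on stochastic measures of accuracy of density estimators", *The Annals of Statistics*, **30**, 431–454.

Dedecker, J. and Merlevède, F. (2016). "Density estimation for β-dependent sequences", arXiv:1605.05055.

Dehling, H. and Philipp, W. (1982). "Almost sure invariance principles for weakly dependent vector-valued random variables", *The Annals of Probability*, **10**, 689–701.

Fan, J. (1992). "Design-adaptive nonparametric regression", *Journal of the American Statistical Association*, **87**, 998–1004.

Hall, P., Lahiri, S. N. and Truong, Y. K. (1995). "On bandwidth choice for density estimation with dependent data", *The Annals of Statistics*, **23**, 2241–2263.

Härdle, W. and Marron, J. S. (1985). "Optimal bandwidth selection in nonparametric regression function estimation", *The Annals of Statistics*, **13**, 1465–1481.

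Härdle, W. and Vieu, P. (1992). "Kernel regression smoothing of time series", *Journal of Time Series Analysis*, **13**, 209–232.

Ibragimov, I. A. (1975). "A note on the central limit theorem for dependent random variables", *Theory of Probability and Its Applications*, **20**, 135–141.

Johannes, J. and Subba Rao, S. (2007). "Nonparametric estimation for dependent data with an application to panel time series", arXiv:0706.3923.

Kim, H. J., MacEachern, S. N. and Jung, Y. (2016). "Bandwidth selection for kernel density estimation with a Markov chain Monte Carlo sample", arXiv:1607.08274.

Kim, T. Y. and Kim, D. (2002). "Kernel regression estimation under dependence", *Journal of the Korean Statistical Society*, **31**, 359–368.

Kulik, R. and Lorek, P. (2011). "Some results on random design regression with long memory errors and predictors", *Journal of Statistical Planning and Inference*, **141**, 508–523.

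Last, G. and Penrose, M. D. (2011). "Poisson process Fock space representation, chaos expansion and covariance inequalities", *Probability Theory and Related Fields*, **150**, 663–690.

Lovas, A. and Tukora, M. (2026). "Robust nonparametric methods for α-mixing sequences via median-of-means", arXiv:2610.15974.

Raghavendra, P. and Tan, N. (2012). "Approximating CSPs with global cardinality constraints using SDP hierarchies", *Proceedings of the 23rd ACM-SIAM Symposium on Discrete Algorithms*, 373–387.
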